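\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\title{A Short Proof of the Error Bound for Invariable Sparse Input Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faults and model errors in a dynamic network can be treated as unknown inputs acting on a few nodes. Kahl, Weber and Kschischo showed that convex optimization reconstructs such inputs with a controlled error, provided that the input-output map is linear and has a restricted isometry constant $\delta_{2k}<\sqrt2-1$.

Here, we prove their theorem in under a page, from one vertex of a polytope and one polarization identity. The argument works in arbitrary normed spaces and needs only $\delta_{2k}<1/\sqrt2$. A system with four states shows that this threshold is optimal. For matrices, the same lines prove the sharp $\delta_{2k}$ theorem of Cai and Zhang.
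\end{abstract}

\section{Introduction}
This paper is about the accuracy with which an \emph{invariable sparse} input can be recovered from the outputs of a dynamic system. Such an input acts on a small set of state nodes, which is unknown but does not change over time. Kahl, Weber and Kschischo \cite{KWK} estimate the input by minimizing the sum of the norms of its components. Their main quantitative result, \cite[Theorem~6]{KWK}, bounds the reconstruction error under a Restricted-Isometry-Property (RIP). Its proof, which assumes $\delta_{2k}<\sqrt2-1$, carries the argument of Cand\`es \cite{Candes} over to sums of Banach spaces by way of about ten auxiliary statements.

For matrices, recovery under the RIP goes back to \cite{CT,CRT}, and the proofs closest to ours fall into two groups. The first group cuts the error into sorted blocks. This gives the thresholds $\sqrt2-1$ \cite{Candes} and, with finer estimates, $4/\sqrt{41}$ \cite{AS,FR}. The second group writes the tail of the error as a convex combination of sparse vectors. Xu and Xu \cite{XX} obtained in this way the simplest earlier argument known to us that covers $\delta_{2k}<\sqrt2-1$. It reproves a criterion from \cite{CZ13}, which holds if $\delta_{2k}<1/2$. Cai and Zhang \cite{CZ14} combined such a decomposition with a quadratic identity to reach $1/\sqrt2$, which is optimal for matrices \cite{DG}. Their threshold has since been extended to block and group sparsity \cite{CL,RV} and to the rank-restricted LASSO \cite{Zhang}. All these works have Euclidean outputs, whereas the output norms in \cite{KWK} need not come from a scalar product.

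This paper contributes the following:
\begin{enumerate}
\item We prove \cite[Theorem~6]{KWK} directly, without auxiliary lemmas, sorted blocks or the construction of a convex decomposition.
\item The same proof enlarges the admissible range to $\delta_{2k}<1/\sqrt2$.
\item We give a linear dynamic system for which the bound fails at $\delta_{2k}=1/\sqrt2$.
\end{enumerate}
The complete proof follows the Discussion, in Section~\ref{sec:proof} of the Supplemental Text.

\section{Background}
\subsection{Input and output spaces}
A system
\begin{equation}\label{eq:system}
\dot{\vec x}=\vec f(\vec x)+\vec w,\qquad \vec x(0)=\vec x_0,\qquad \vec y=\vec c(\vec x)
\end{equation}
on $[0,T]$, with $\vec f$ Lipschitz and $\vec c$ continuous, defines an input-output map $\Phi:\vec w\mapsto\vec y$. For the error bound we only need a linear map
\[
\Phi:\ \mathcal W=\mathcal W_1\oplus\dots\oplus\mathcal W_L\ \longrightarrow\ \mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_P
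\]
between sums of real normed spaces, for example subspaces of $L^p([0,T])$.

We adopt the notation of \cite{KWK}. The norm of a component $w_i$ is written $\ul{w_i}$. These numbers form the non-negative vector $\ul{\vec w}\in\mathbb R^L$, and $\nm{\vec w}_q:=\nm{\ul{\vec w}}_q$. Outputs are treated in the same way. The input $\vec w_S$ agrees with $\vec w$ on the index set $S$ and vanishes on its complement $S^c$.

Fix an integer $1\le k\le L$. We write $\nm{\vec w}_0$ for the number of non-zero components and $\Sigma_k$ for the set of inputs with $\nm{\vec w}_0\le k$. The distance
\[
\sigma_k(\vec w)_1:=\min_{\vec u\in\Sigma_k}\nm{\vec w-\vec u}_1
\]
is attained by keeping the $k$ components of largest norm.

\subsection{Restricted isometry and convex optimization}
\begin{definition}[\cite{KWK}]
The map $\Phi$ has the \textbf{RIP of order $2k$} with constant $\delta=\delta_{2k}\in(0,1)$ if all $\vec u,\vec v\in\Sigma_k$ satisfy
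\begin{align}
\nm{\ul{\Phi(\vec u)}-\ul{\Phi(\vec v)}}_2^2&\ge(1-\delta)\nm{\ul{\vec u}-\ul{\vec v}}_2^2,\label{eq:lower}\\
\nm{\ul{\Phi(\vec u)}+\ul{\Phi(\vec v)}}_2^2&\le(1+\delta)\nm{\ul{\vec u}+\ul{\vec v}}_2^2.\label{eq:upper}
\end{align}
\end{definition}
Given data $\vec y^{\rm data}$ and a tolerance $\epsilon\ge0$, we call $\vec w$ \emph{feasible} if $\nm{\Phi(\vec w)-\vec y^{\rm data}}_2\le\epsilon$. The aim is to find a feasible input $\vec w^*$ with minimal $\nm{\cdot}_0$. The convex relaxation returns a feasible input $\hat{\vec w}$ with minimal $\nm{\cdot}_1$.

\section{Results}
\subsection{Error bound for invariable sparse input reconstruction}
\begin{theorem}\label{thm:main}
Let $\Phi$ be linear and have the RIP of order $2k$ with $\delta<1/\sqrt2$. If $\vec w^*$ and $\hat{\vec w}$ are feasible and $\nm{\hat{\vec w}}_1\le\nm{\vec w^*}_1$, then
\begin{equation}\label{eq:bound}
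\nm{\hat{\vec w}-\vec w^*}_2\le C_0\frac{\sigma_k(\vec w^*)_1}{\sqrt k}+C_2\,\epsilon,
\qquad C_0=\frac{2}{1-\sqrt2\,\delta},\quad C_2=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta}.
\end{equation}
\end{theorem}
The two minimizers above satisfy these assumptions, so this contains \cite[Theorem~6]{KWK}. Both constants are smaller than the values
\[
\frac{2\,(1+(\sqrt2-1)\delta)}{1-(1+\sqrt2)\delta}\qquad\text{and}\qquad\frac{4\sqrt{1+\delta}}{1-(1+\sqrt2)\delta}
\]
derived there.\footnote{The supplement of \cite{KWK} derives the noise term $2\sqrt{1+\delta}\,C_1\epsilon$ with $C_1=2/(1-(1+\sqrt2)\delta)$. The factor $2$ is dropped in the next line, where the coefficient is renamed $C_2$. We compare with the derived value.}

In \cite{KWK} the restriction on $\delta$ appears in the proof but not in the statement. Section~\ref{sec:example} shows that it cannot be omitted for general input spaces. If one insists on a system \eqref{eq:system} with the full spaces $\mathcal W_i=L^p([0,T])$, the unrestricted statement covers no further cases, because the RIP then holds for no $\delta<1$ (Section~\ref{sec:full}).

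\subsection{Idea of the proof and relation to earlier arguments}
The idea is easiest to see for a matrix $A$, exact data and a $k$-sparse $\vec w^*$. Let $\vec u$ consist of the $k$ largest entries of the error $\vec h\in\ker A$. The remaining entries lie in a polytope whose vertices are $k$-sparse, disjoint from $\vec u$ and no longer than $\vec u$. For a suitable vertex $\vec v$,
\begin{equation}\label{eq:idea}
0=\langle A\vec u,A\vec h\rangle\ge\langle A\vec u,A(\vec u+\vec v)\rangle\ge\nm{\vec u}_2^2-\delta\nm{\vec u}_2\nm{\vec u+\vec v}_2\ge(1-\sqrt2\,\delta)\nm{\vec u}_2^2 ,
\end{equation}
and hence $\vec h=\vec 0$. For function spaces, the scalar product with $A\vec u$ is replaced by a seminorm.

The ingredients are known. The bound on the tail is the cone constraint of \cite{CRT}. The polytope comes from \cite{XX,CZ14}, and testing against $A\vec u$ is the scheme of \cite{XX}. The middle inequality of \eqref{eq:idea} is the polarization estimate used to analyse thresholding algorithms \cite[Chapter~6]{FR}. The observation that $\nm{A\vec u}_2^2$ and $\langle A\vec u,A\vec v\rangle$ cannot both take their worst values is also behind the threshold $4/\sqrt{41}$ \cite{AS,FR}.

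What is new, to our knowledge, is to polarize the overlapping pair $\vec u$, $\vec u+\vec v$ at a single vertex. Xu and Xu construct a decomposition recursively and then estimate the diagonal and the mixed terms separately, the latter through restricted orthogonality constants. Here, nothing is constructed and one estimate treats both terms, which also improves $1/2$ to $1/\sqrt2$. Compared with \cite{CZ14}, we need neither the induction for the decomposition, nor the identity over all its members, nor the final solution of a quadratic inequality.

\section{Example of a failed reconstruction at the threshold}\label{sec:example}
On $[0,1]$, with $L^2$ norms and zero initial state, consider
\[
\dot x_4=w_4,\qquad \dot x_j=x_4/\sqrt3+w_j,\qquad y_j=\sqrt{10}\,x_j\qquad(j=1,2,3).
\]
We admit the inputs $w_4(t)=\gamma_4$ and $w_j(t)=\gamma_j\sqrt3\,t$ with $\vec\gamma\in\mathbb R^4$, so that $\ul{w_i}=|\gamma_i|$. Integration gives $y_j(t)=(M\vec\gamma)_j\sqrt5\,t^2$, where $\sqrt5\,t^2$ has norm one and
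\[
M=\sqrt{\frac32}\begin{pmatrix}1&0&0&1/3\\0&1&0&1/3\\0&0&1&1/3\end{pmatrix}.
\]
Any two columns of $M$ have the Gram matrix $\frac12\left(\begin{smallmatrix}3&0\\0&3\end{smallmatrix}\right)$ or $\frac12\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$, with eigenvalues $3/2$ or $1\pm1/\sqrt2$. Since $M$ is non-negative, $\ul{\Phi(\vec u)}\pm\ul{\Phi(\vec v)}=M(\ul{\vec u}\pm\ul{\vec v})$ for $\vec u,\vec v\in\Sigma_1$. Thus the RIP of order $2$ holds with $\delta=1/\sqrt2$.

Let $\vec w^*$ correspond to $\vec\gamma=(0,0,0,1)$, and take $\vec y^{\rm data}=\Phi(\vec w^*)$ and $0<\epsilon<1/\sqrt2$. The zero input is not feasible, so $\vec w^*$ is a sparsest feasible input, and $\sigma_1(\vec w^*)_1=0$. The substitution
\[
\vec\gamma\mapsto(\gamma_1+\gamma_4/3,\ \gamma_2+\gamma_4/3,\ \gamma_3+\gamma_4/3,\ 0)
\]
preserves the output and does not increase the $1$-norm. Hence the convex problem has a minimizer with $\hat w_4=0$. It satisfies $\nm{\hat{\vec w}-\vec w^*}_2\ge1$ however small $\epsilon$ is, which excludes any bound of the form \eqref{eq:bound}. If the entries $1/3$ are lowered slightly, the RIP still holds with some $\delta<1$, and \emph{every} minimizer has $\hat w_4=0$.

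\section{Discussion}
The error bound of \cite{KWK} is essentially a statement about two inputs, the dominant part of the error and one sparse substitute for the rest. The nonlinearity of the underline causes no difficulty, because the substitution needs only convexity.

The threshold $1/\sqrt2$ is the best one that is valid for all $k$. Our example has $k=1$, and we do not know whether \eqref{eq:lower} and \eqref{eq:upper} allow a larger threshold for a fixed $k\ge2$. For differential equations, the theorem should be applied to restricted input spaces, such as spans of finitely many basis functions. Verifying the RIP on such spaces remains a separate problem.

\appendix
\section*{Supplemental Text}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $\vec h:=\hat{\vec w}-\vec w^*$, which we may assume to be non-zero. Feasibility gives $\nm{\Phi(\vec h)}_2\le2\epsilon$. Let $S$ index the $k$ largest entries of $\ul{\vec h}$, abbreviate $\sigma:=\sigma_k(\vec w^*)_1$, and put
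\[
\vec u:=\vec h_S,\qquad a:=\nm{\vec u}_2>0,\qquad b:=a+\frac{2\sigma}{\sqrt k},\qquad R:=\sqrt{a^2+b^2}.
\]

\subsubsection*{The Tail}
Let $Q$ index the $k$ largest entries of $\ul{\vec w^*}$. From $\nm{\hat{\vec w}}_1\le\nm{\vec w^*}_1=\nm{\vec w^*_Q}_1+\sigma$ we get
\[
\nm{\vec h_{Q^c}}_1\le\nm{\hat{\vec w}_{Q^c}}_1+\sigma\le\nm{\vec w^*_Q}_1-\nm{\hat{\vec w}_Q}_1+2\sigma\le\nm{\vec h_Q}_1+2\sigma .
\]
Replacing $Q$ by $S$ can only decrease the left end of this chain and increase the right end. Moreover, $\nm{\vec u}_1\le\sqrt k\,a$, and no entry of $\ul{\vec h}$ outside $S$ exceeds $a/\sqrt k$. Therefore
\begin{equation}\label{eq:tail}
\nm{\vec h_{S^c}}_1\le b\sqrt k,\qquad\nm{\vec h_{S^c}}_\infty\le b/\sqrt k .
\end{equation}
Multiplying these bounds gives $\nm{\vec h_{S^c}}_2^2\le b^2$. Thus $\nm{\vec h}_2\le R$, and it remains to bound $R$.

\subsubsection*{One Vertex}
The vector $\vec U:=\ul{\Phi(\vec u)}\in\mathbb R^P$ is non-negative, so $F(\vec z):=\langle\vec U,\ul{\Phi(\vec z)}\rangle$ is a seminorm on $\mathcal W$. Let $I$ be the support of $\vec h_{S^c}$. By \eqref{eq:tail}, $\vec h_{S^c}$ is one of the inputs
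\[
\vec z(\vec\lambda):=\frac b{\sqrt k}\sum_{i\in I}\lambda_i\,\frac{\vec h_{\{i\}}}{\ul{h_i}},\qquad 0\le\lambda_i\le1,\quad\sum_{i\in I}\lambda_i\le k .
\]
The convex function $F(\vec z(\vec\lambda))$ attains its maximum over this polytope at a vertex. All coordinates of a vertex are $0$ or $1$. Indeed, two fractional coordinates could be shifted against each other in both directions. A single fractional coordinate forces $\sum\lambda_i<k$, so it could be shifted in both directions on its own. Hence there is a $\vec v\in\Sigma_k$ supported in $S^c$ with $\nm{\vec v}_2\le b$ and $F(\vec h_{S^c})\le F(\vec v)$.

Put $\vec V:=\ul{\Phi(\vec v)}$. The triangle inequality for $F$, the Cauchy--Schwarz inequality and \eqref{eq:upper} for the pair $\vec u,\vec 0$ give
\begin{equation}\label{eq:test}
\langle\vec U,\vec U-\vec V\rangle=F(\vec u)-F(\vec v)\le F(\vec u)-F(\vec h_{S^c})\le F(\vec h)\le 2\epsilon\sqrt{1+\delta}\;a .
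\end{equation}

\subsubsection*{One Polarization}
Apply \eqref{eq:lower} to the pair $(R+a)\vec u,\,a\vec v$ and \eqref{eq:upper} to the pair $(R-a)\vec u,\,a\vec v$. The scalar factors are non-negative, the supports are disjoint and $a^2+\nm{\vec v}_2^2\le R^2$. Hence
\begin{equation}\label{eq:polar}
\begin{aligned}
4aR\,\langle\vec U,\vec U-\vec V\rangle
&=\nm{(R+a)\vec U-a\vec V}_2^2-\nm{(R-a)\vec U+a\vec V}_2^2\\
&\ge(1-\delta)\,a^2\big((R+a)^2+\nm{\vec v}_2^2\big)-(1+\delta)\,a^2\big((R-a)^2+\nm{\vec v}_2^2\big)\\
&=4a^3R-2\delta a^2\big(R^2+a^2+\nm{\vec v}_2^2\big)\\
&\ge4a^2R\,(a-\delta R).
\end{aligned}
\end{equation}
Together, \eqref{eq:test} and \eqref{eq:polar} yield $a\le\delta R+2\epsilon\sqrt{1+\delta}$. Since $R$ is the length of the plane vector $(a,a)+(0,2\sigma/\sqrt k)$,
\[
R\le\sqrt2\,a+\frac{2\sigma}{\sqrt k}\le\sqrt2\,\delta R+2\sqrt{2(1+\delta)}\,\epsilon+\frac{2\sigma}{\sqrt k}.
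\]
As $\sqrt2\,\delta<1$ and $\nm{\vec h}_2\le R$, this proves \eqref{eq:bound}. \qed

\section{Notes on the Hypothesis}
The proof above does not depend on the following two notes.

\subsection{Matrices}
Let $\Phi=A$ be a real matrix with the classical RIP, that is, $(1-\delta)\nm{\vec z}_2^2\le\nm{A\vec z}_2^2\le(1+\delta)\nm{\vec z}_2^2$ for all $2k$-sparse $\vec z$. In the proof, take $\vec U:=A\vec u$, $F(\vec z):=|\langle\vec U,A\vec z\rangle|$ and $\vec V:=A\vec v$, with the sign of $\vec v$ chosen so that $F(\vec v)=\langle\vec U,\vec V\rangle$. The vectors $(R\pm a)\vec u\mp a\vec v$ are $2k$-sparse, so every line remains valid. This proves stable recovery under the condition $\delta_{2k}<1/\sqrt2$ of \cite[Theorem~2.1]{CZ14}, with the same noise constant and with $C_0$ as in \eqref{eq:bound}.

\subsection{Full Lebesgue Spaces}\label{sec:full}
Suppose that the linear map $\Phi$ comes from \eqref{eq:system}, that the outputs carry Lebesgue norms, and that $\mathcal W_i=L^p([0,T])$ for some $i$. Let $\vec u_n$ have $\sin(nt)$ as its $i$-th component and zeros elsewhere. Since $|\int_0^t\sin(n\tau)\,d\tau|\le2/n$, Gr\"onwall's inequality shows that the states converge uniformly to those for zero input. Hence $\nm{\Phi(\vec u_n)}_2\to\nm{\Phi(\vec 0)}_2=0$, while $\nm{\vec u_n}_2$ stays bounded away from zero. For every $\delta<1$, inequality \eqref{eq:lower} therefore fails for the pair $\vec u_n,\vec 0$ when $n$ is large.

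\end{document}
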